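# The price of an unknown Lipschitz-type operator for equilibrium problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-adaptive extragradient methods solve equilibrium problems without using the Lipschitz-type constants of the bifunction. We determine what this costs when the constants are replaced by a positive operator $B$ with eigenvalues $b_1\ge b_2\ge\cdots$. We count the sections $f(x,\cdot)$, at feasible points $x$, that a deterministic method needs to bring the averaged gap below $\varepsilon$ on a feasible set of radius $R$. For every eigenvalue sequence we find the worst-case count up to absolute constants. If $B$ is known, it is the least $n$ with $\sum_j\log_+(b_jR^2/(n\varepsilon))\le n$, and the lower bound already holds for monotone variational inequalities. If $B$ is unknown, it is the least $n$ with $R^2(b_1+\dots+b_n)/n^2\le\varepsilon$. A variable metric extragradient method attains the second count with no information on $B$, and neither randomization nor knowledge of the eigenvalues improves it. For rank one, the two counts have orders $\log(1/\varepsilon)$ and $\varepsilon^{-1/2}$. The second lower bound is proved for bifunctions that are strongly pseudomonotone with respect to their solution; for monotone bifunctions it is left open.

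**Keywords** Equilibrium problems · Lipschitz-type condition · Self-adaptive extragradient method · Oracle complexity

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$. The equilibrium problem asks for a point $x^*\in C$ with

$$f(x^*,y)\ge0,\quad\forall y\in C.\tag{1}$$

It goes back to Fan [1] and covers variational inequalities, saddle points and Nash equilibria [2].

Extragradient methods [3–5] reduce (1) to strongly convex programs built from the sections $f(x,\cdot)$. Their step sizes are governed by Mastroeni's Lipschitz-type condition [6],

$$D(x,y,z):=f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

The constants $c_1,c_2$ are rarely available. Building on the subgradient extragradient method [7,8], Yang and Liu [9] computed the step size from the observed values of $D$. Their steps never fall below the smaller of the initial step and a fixed multiple of $1/\max\{c_1,c_2\}$. Likewise, for monotone Lipschitz variational inequalities, the optimal rate $O(1/n)$ [10,11] is attained without the Lipschitz constant [12]; see [13] for recent parameter-free methods. These results suggest that knowing the constants is worth very little.

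A scalar constant, however, describes only the worst direction. If the players of a game interact through a few aggregate quantities, then $D$ is controlled by a quadratic form of low rank. We therefore replace $c_1,c_2$ by a positive operator $B$, and ask how fast (1) can be solved with and without knowledge of $B$.

Rates that depend on a whole spectrum are classical for conjugate gradients on linear systems [14]. For nonlinear problems, the closest results we know depend on the dimension or on the feasible set. Rodomanov and Nesterov [15] interpolate between the subgradient and ellipsoid methods. Jiang and Mokhtari [16] obtain the rate $\min\{1/n,\sqrt d/n^{5/4}\}$ for monotone equations in $\mathbb R^d$ with a Lipschitz Jacobian. The preprint [17] gives optimal bounds for convex minimization in every dimension, using a regularized determinant. Loginov et al. [18] obtain a rate close to $n^{-2}$ on $\ell_1$ balls by taking extragradient steps from a center of the stored cuts.

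Our purpose is to answer both questions for every spectrum. Let $b_1\ge b_2\ge\cdots$ be the eigenvalues of $B$, put $S_n=b_1+\dots+b_n$, and suppose that $C$ lies in a ball of radius $R$. With $\log_+t=\max\{\log t,0\}$, define

$$N_{\rm kn}(\varepsilon)=\min\Big\{n\ge1:\sum_j\log_+\frac{b_jR^2}{n\varepsilon}\le n\Big\},\qquad N_{\rm un}(\varepsilon)=\min\Big\{n\ge1:\frac{R^2S_n}{n^2}\le\varepsilon\Big\}.\tag{2}$$

We prove that, up to absolute constants, these are the numbers of sections that deterministic methods need to reach averaged gap $\varepsilon$ when $B$ is known and unknown, respectively (Theorem 4.3). They have the same order when $B$ is a multiple of the identity. When $B$ has finite rank, the second is exponentially larger than the first.

The upper bounds need no monotonicity. They yield bounds on the dual gap for monotone problems and linear convergence in norm for strongly pseudomonotone problems. The lower bound for unknown $B$ uses bifunctions that satisfy $f(y,x^*)\le-\gamma\|y-x^*\|^2$ at their solution $x^*$. This is stronger than the consequence of pseudomonotonicity used in the estimates of [9], but it does not imply pseudomonotonicity. Both lower bounds concern methods that request sections only at points of $C$.

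Section 2 fixes the setting and proves a geometric lemma. Section 3 contains the algorithms and their analysis. Section 4 constructs the worst-case problems.

## 2 Preliminaries

The space $H$ is separable and infinite-dimensional; finite-dimensional problems are included by embedding. We write $\|x\|_M^2=\langle Mx,x\rangle$ and $(a\otimes a)x=\langle a,x\rangle a$.

**Definition 2.1** Let $B=\sum_jb_j\,e_j\otimes e_j$, where $(e_j)$ is an orthonormal sequence, $b_1\ge b_2\ge\dots\ge0$ and $b_1>0$. The bifunction $f$ is *of Lipschitz type $B$* if

$$2D(x,y,z)\le\|x-y\|_B^2+\|y-z\|_B^2,\quad\forall x,y,z\in C.\tag{3}$$

Mastroeni's condition gives (3) with $B=2\max\{c_1,c_2\}I$. The Nash–Cournot bifunction $\langle Px+Qy+q,y-x\rangle$, with $Q$ and $P-Q$ symmetric positive semidefinite matrices, satisfies (3) with $B=P-Q$. If $h$ satisfies Mastroeni's condition and $T$ is compact and linear, then $h(Tx,Ty)+\varphi(y)-\varphi(x)$ satisfies (3) with $B=2\max\{c_1,c_2\}T^*T$, for any function $\varphi$.

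We use the following conditions.

(A1) $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous on $C$, for every $x\in C$.

(A2) $f$ is of Lipschitz type $B$.

(A3) $C$ lies in the closed ball with center $x_0$ and radius $R$.

**Definition 2.2** A *method* is given $C,x_0,R$ and $\varepsilon>0$. A *call* at $x\in C$ returns the whole function $f(x,\cdot)$ on $C$, and all other computation is free. The output consists of finitely many points $y_i\in C$ with weights $\pi_i\ge0$, $\sum_i\pi_i=1$. Its *mean* and *averaged gap* are

$$\bar y=\sum_i\pi_iy_i,\qquad {\rm Gap}=\sup_{u\in C}\Big(-\sum_i\pi_if(y_i,u)\Big).$$

For a single point, Gap is the classical gap function of (1). In general it is the bifunction form of the accuracy certificates of [19].

**Lemma 2.1** *Assume (A1) and ${\rm Gap}\le\varepsilon$.*

(i) *If $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ on $C\times C$, then $\sup_{u\in C}f(u,\bar y)\le\varepsilon$.*

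(ii) *If $x^*\in C$ and $\gamma>0$ satisfy*

$$f(y,x^*)\le-\gamma\|y-x^*\|^2,\quad\forall y\in C,\tag{4}$$

*then $\gamma\|\bar y-x^*\|^2\le\varepsilon$.*

*Proof* In (i), $f(u,\bar y)\le\sum_i\pi_if(u,y_i)\le-\sum_i\pi_if(y_i,u)$. In (ii), take $u=x^*$ and use convexity of the squared norm. □

When a solution $x^*$ satisfies (4), we call $f$ *strongly pseudomonotone with respect to its solution*. Every solvable strongly pseudomonotone problem has this property.

**Remark 2.1** The sequence $S_n/n$ is nonincreasing. Hence $R^2S_n/n^2\le\varepsilon$ for all $n\ge N_{\rm un}(\varepsilon)$. Also, if $R^2S_n/n^2\le m\varepsilon$ for positive integers $m,n$, then $N_{\rm un}(\varepsilon)\le mn$.

The next lemma is the usual characterization of a proximal point, in the inner product defined by $M$.

**Lemma 2.2** [20] *Let $M$ be a bounded, positive, invertible operator, and let $h:C\to\mathbb R$ be convex and lower semicontinuous. Then $h+\frac12\|\cdot-x\|_M^2$ has a unique minimizer $y$ on $C$, and*

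$$h(u)-h(y)\ge\langle M(x-y),u-y\rangle,\quad\forall u\in C.$$

We also need a center for a finite family of half-spaces. Fix $\sigma>0$. Consider pairs $(p,\Sigma)$, where $p\in H$ and $\Sigma$ is a positive invertible operator with $\Sigma-I$ of finite rank. Put

$$J(p,\Sigma)=\frac{\|p-x_0\|^2}{\sigma^2}+{\rm tr}(\Sigma-I)-\log\det\Sigma\ \ge0.$$

The pair *satisfies the cut* $(g_i,p_i)$ if

$$\langle g_i,p-p_i\rangle+\sigma\|g_i\|_\Sigma\le0.\tag{5}$$

Geometrically, the ellipsoid $p+\sigma\Sigma^{1/2}\{\|v\|\le1\}$ lies in the half-space $\langle g_i,\cdot-p_i\rangle\le0$. A *center* of a finite list of cuts is the first component of a minimizer of $J$ subject to these cuts. The center of the empty list is $x_0$.

This is a regularized form of the method of inscribed ellipsoids [21], and the proof below adapts the volume argument for that method. The same objective and type of constraint occur in confidence-weighted learning [22].

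**Lemma 2.3** (i) *If some pair satisfies the cuts $1,\dots,m$, then a center exists and is given by a convex program on $V={\rm span}\{g_1,\dots,g_m\}$.*

(ii) *Suppose that $g_i\ne0$ and that $p_i$ is a center of the cuts $1,\dots,i-1$, for $i=1,\dots,m$. If $(u,\Sigma)$ satisfies all $m$ cuts, then $m\le5J(u,\Sigma)$.*

*Proof* (i) Let $P$ be the orthogonal projection onto $V$. Replace $(p,\Sigma)$ by $(x_0+P(p-x_0),\,P\Sigma P+I-P)$. This preserves (5). It does not increase $J$, because the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. On $V$ the problem is convex in $(p,\Sigma^{1/2})$ and has compact sublevel sets.

(ii) It suffices to show that each cut raises the minimum of $J$ by at least $1/5$. Let $(p,\Sigma)$ and $(p',\Sigma')$ be minimizers for $i-1$ and $i$ cuts, with values $J$ and $J'$, where $p=p_i$. We work in a finite-dimensional subspace containing all the vectors involved and the ranges of $\Sigma-I$ and $\Sigma'-I$. There we can write $\Sigma=WW^*$ and $\Sigma'=WE^2W^*$, with $E={\rm diag}(d_k)$ and $d_k>0$. Put

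$$\bar p=\frac{p+p'}2,\qquad v=\frac{p'-p}{2\sigma},\qquad r=\frac{\|g_i\|_{\Sigma'}}{\|g_i\|_\Sigma}.$$

We shall find $\bar\Sigma$ such that $(\bar p,\bar\Sigma)$ satisfies the first $i-1$ cuts and

$$J(\bar p,\bar\Sigma)\le\frac{J+J'}2-\log\frac98.\tag{6}$$

The left side is at least $J$, so (6) gives $J'-J\ge2\log(9/8)>1/5$.

*Case 1:* $r\le1/2$. Take $\bar\Sigma=\frac14W(I+E)^2W^*$. Then $\|g\|_{\bar\Sigma}\le(\|g\|_\Sigma+\|g\|_{\Sigma'})/2$ for every $g$, so the old cuts hold. Moreover, $\bar\Sigma\le(\Sigma+\Sigma')/2$ and

$$\log\det\bar\Sigma-\frac{\log\det\Sigma+\log\det\Sigma'}2=\sum_k\log\frac{(1+d_k)^2}{4d_k}.$$

Every term is nonnegative. Some $d_k\le r\le1/2$, and its term is at least $\log(9/8)$. This proves (6).

*Case 2:* $r>1/2$. Put $\Gamma=WEW^*$ and $\bar\Sigma=\Gamma+v\otimes v$. By the Cauchy–Schwarz inequality, $\|g\|_\Gamma^2\le\|g\|_\Sigma\|g\|_{\Sigma'}$ for every $g$.

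For $l<i$, let $s=\langle g_l,p_l-\bar p\rangle/\sigma$ and $a=\langle g_l,v\rangle$. Then (5) gives $\|g_l\|_\Sigma\le s+a$ and $\|g_l\|_{\Sigma'}\le s-a$. Thus $s\ge0$ and $\|g_l\|^2_{\bar\Sigma}\le(s+a)(s-a)+a^2=s^2$, so the old cuts hold.

The new cut gives $|\langle g_i,v\rangle|\ge\|g_i\|_{\Sigma'}/2$. Hence

$$\frac{\det\bar\Sigma}{\det\Gamma}=1+\|v\|_{\Gamma^{-1}}^2\ge1+\frac{\langle g_i,v\rangle^2}{\|g_i\|_\Gamma^2}\ge1+\frac r4>\frac98.$$

Finally, $\Gamma\le(\Sigma+\Sigma')/2$, $(\det\Gamma)^2=\det\Sigma\det\Sigma'$, and

$$\|\bar p-x_0\|^2+\sigma^2\|v\|^2=\tfrac12\big(\|p-x_0\|^2+\|p'-x_0\|^2\big).$$

These relations give (6). □

## 3 Algorithms and their convergence

As in [9], we compare the observed value of $D$ with the lengths of the two extragradient steps. When the comparison fails, we shorten future steps only in the two observed directions, by a space dilation in the sense of Shor [23]. When it succeeds, we store a cut. The next step starts from a center of all stored cuts, as in [18].

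**Algorithm 3.1**

(Step 0) Take an integer $n\ge1$, and put $L=2n\varepsilon/R^2$ and $\sigma=R/\sqrt n$. Take a self-adjoint $M\ge LI$ with $M-LI$ of finite rank. Start with no cuts.

(Step 1) Let $p$ be a center of the stored cuts. Compute

$$x=\mathop{\rm argmin}_{u\in C}\|u-p\|_M,$$

$$y=\mathop{\rm argmin}_{u\in C}\{f(x,u)+\tfrac12\|u-x\|_M^2\},\qquad z=\mathop{\rm argmin}_{u\in C}\{f(y,u)+\tfrac12\|u-x\|_M^2\}.$$

(Step 2) Put $s=y-x$ and $t=z-y$. If $2D(x,y,z)\le\|s\|_M^2+\|t\|_M^2$, go to Step 3. Otherwise make a *null step*:

$$M:=M+\frac{Ms\otimes Ms}{\|s\|_M^2}+\frac{Mt\otimes Mt}{\|t\|_M^2}.\tag{7}$$

If this is the $2n$-th null step, stop with failure. If not, go to Step 1.

(Step 3) With the next unused index $i$, store $y_i=y$, the cut $(g_i,p_i)=(M(p-z),p)$, and the affine function

$$\ell_i(u)=\langle g_i,u-p_i\rangle+\tfrac12\|g_i\|^2_{M^{-1}}.$$

If $\min_{u\in C}\max_{l\le i}\ell_l(u)\ge-\varepsilon$, stop with success, and output the points $y_l$ with weights such that $\sum_l\pi_l\ell_l\ge-\varepsilon$ on $C$. If not, go to Step 1.

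**Remark 3.1** Each iteration makes two calls. The update (7) is well defined, since $D(x,y,z)=0$ when $s=0$ or $t=0$. The weights in Step 3 exist by the minimax theorem, because $C$ is weakly compact and the $\ell_l$ are continuous and affine.

Conditions (A1)–(A3) are assumed in the next three lemmas.

**Lemma 3.1** *At an iteration that reaches Step 3,*

$$2f(y_i,u)\ge2\ell_i(u)+\|s\|_M^2+\|t\|_M^2-2D(x,y,z)\ge2\ell_i(u),\quad\forall u\in C.\tag{8}$$

*In particular, a successful run has ${\rm Gap}\le\varepsilon$.*

*Proof* Lemma 2.2 gives

$$f(x,z)-f(x,y)\ge\langle M(x-y),z-y\rangle,\qquad f(y,u)-f(y,z)\ge\langle M(x-z),u-z\rangle.$$

Adding these inequalities and expanding the inner products yields

$$2f(y,u)+2D(x,y,z)\ge\|s\|_M^2+\|t\|_M^2+\|z-u\|_M^2-\|x-u\|_M^2.$$

Since $x$ is the $M$-projection of $p$ onto $C$, we have $\|x-u\|_M\le\|p-u\|_M$. Finally, $\|z-u\|_M^2-\|p-u\|_M^2=2\ell_i(u)$. □

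**Lemma 3.2** *If the stopping test in Step 3 fails with $m$ stored cuts, then these cuts have a center, and the current operator $M$ satisfies*

$$m\le5\big(n+\log\det(M/L)\big).\tag{9}$$

*Proof* There is $u\in C$ with $\ell_i(u)<-\varepsilon$ for all $i\le m$. In particular, $g_i\ne0$. Let $M_i\le M$ be the operator in use when cut $i$ was stored, and put $\Sigma=LM^{-1}\le I$. Since $\sigma^2=2\varepsilon/L$,

$$\langle g_i,p_i-u\rangle>\varepsilon+\tfrac12\|g_i\|_{M_i^{-1}}^2\ge\sqrt{2\varepsilon}\,\|g_i\|_{M^{-1}}=\sigma\|g_i\|_\Sigma.$$

So $(u,\Sigma)$ satisfies all the cuts, and $J(u,\Sigma)\le n+\log\det(M/L)$. Now apply Lemma 2.3. □

Null steps are counted with a trace potential, a device familiar from quasi-Newton methods [24].

**Lemma 3.3** *Each null step multiplies $\det(M/L)$ by at most $4$. If $n\ge N_{\rm un}(\varepsilon)$, fewer than $2n$ null steps occur.*

*Proof* The determinant is multiplied by $\det(I+a\otimes a+a'\otimes a')=4-\langle a,a'\rangle^2$, where $a,a'$ are the unit vectors along $M^{1/2}s$ and $M^{1/2}t$.

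Let $n\ge N_{\rm un}(\varepsilon)$. Then $L/2\ge S_n/n\ge b_n$. Hence the positive part $B'=(B-\frac L2I)_+$ has finite rank, and ${\rm tr}\,B'\le S_n\le nL/2$. The nonnegative quantity ${\rm tr}(B'M^{-1})$ therefore starts at no more than $n/2$.

At a null step, (3) shows that some $e\in\{s,t\}$ satisfies $\|e\|_B^2>\|e\|_M^2$. Since $M\ge LI$,

$$\|e\|_{B'}^2\ge\|e\|_B^2-\tfrac L2\|e\|^2>\tfrac12\|e\|_M^2.$$

The updated operator $M_+$ satisfies

$$M_+^{-1}\le\Big(M+\frac{Me\otimes Me}{\|e\|_M^2}\Big)^{-1}=M^{-1}-\frac{e\otimes e}{2\|e\|_M^2}.$$

Thus ${\rm tr}(B'M^{-1})$ falls by more than $1/4$. This cannot happen $2n$ times. □

**Theorem 3.1** *Assume (A1)–(A3), and let $B$ be known. With $n=N_{\rm kn}(\varepsilon)$ and $M=LI+(B-LI)_+$, Algorithm 3.1 reaches ${\rm Gap}\le\varepsilon$ within $22N_{\rm kn}(\varepsilon)$ calls.*

*Proof* By (2), $\sum_j\log_+(2b_j/L)\le n$. Hence $M-LI$ has finite rank and $\log\det(M/L)\le n$. Since $M\ge B$, there are no null steps. By (9), the run stops within $10n+1$ iterations, and Lemma 3.1 applies. □

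The second algorithm uses no information on $B$.

**Algorithm 3.2**

(Step 0) Put $n=1$.

(Step 1) Run Algorithm 3.1 with this $n$ and with initial operator $M=LI$.

(Step 2) If the run succeeds, return its output. Otherwise double $n$ and go to Step 1.

**Theorem 3.2** *Assume (A1)–(A3). Algorithm 3.2 reaches ${\rm Gap}\le\varepsilon$ within $176N_{\rm un}(\varepsilon)$ calls. The bound holds simultaneously for all operators $B$ that satisfy (A2).*

*Proof* A run with parameter $n$ has at most $2n$ null steps, so $\log\det(M/L)\le2n\log4<2.8n$. By (9), it reaches Step 3 at most $19n+1$ times. It therefore makes at most $44n$ calls. By Lemma 3.3, it succeeds if $n\ge N_{\rm un}(\varepsilon)$. The values of $n$ that are tried have sum less than $4N_{\rm un}(\varepsilon)$. □

For monotone $f$, Lemma 2.1 turns both theorems into bounds on the dual gap of $\bar y$. The next corollaries give two other guarantees for a single point. Put

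$$n_\gamma=\min\{n\ge1:S_n\le\gamma n^2\}.$$

**Corollary 3.1** *Assume (A1), (A2) and (4), with $C$ possibly unbounded. Let $\gamma$ and $R\ge\|x_0-x^*\|$ be given. Without knowledge of $B$, one can compute points $x_k$ with $\|x_k-x^*\|\le2^{-k}R$, at a cost of at most $704n_\gamma$ calls each. If $B$ is known, the cost of each point is at most*

$$22\min\Big\{n\ge1:\sum_j\log_+\frac{4b_j}{n\gamma}\le n\Big\}.$$

*Proof* Put $R_k=2^{-k}R$. Apply Theorem 3.2 or 3.1 on $C\cap\{\|x-x_k\|\le R_k\}$ with $\varepsilon=\gamma R_k^2/4$, and let $x_{k+1}$ be the mean of the output. Lemma 2.1 gives $\|x_{k+1}-x^*\|\le R_k/2$. Remark 2.1 gives $N_{\rm un}\le4n_\gamma$ at every stage. □

**Corollary 3.2** *Assume (A1)–(A3), and suppose that $f(y,x^*)\le0$ for some $x^*\in C$ and all $y\in C$, as holds for solvable pseudomonotone problems. Run the method of Theorem 3.1 with $2B$ in place of $B$. Let $y$ be the stored point with the smallest value of $\|s\|_M$. Then*

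$$f(y,u)\ge-8R\sqrt{\varepsilon\max\{L,2b_1\}},\quad\forall u\in C.$$

*In particular, for a fixed known $B$ of finite rank, $O(\log(1/\varepsilon))$ calls give a point whose classical gap is at most $\varepsilon$.*

*Proof* Since $M\ge2B$, (8) gives $f(y_i,x^*)\ge\ell_i(x^*)+\frac14\|s\|_M^2$. At termination, some $\ell_i(x^*)\ge-\varepsilon$. Hence the selected iteration has $\|x-y\|_M^2\le4\varepsilon$. For $\theta\in(0,1]$, put $u_\theta=y+\theta(u-y)$. By convexity, (3) and Lemma 2.2,

$$\theta f(y,u)\ge f(y,u_\theta)\ge\theta\langle M(x-y),u-y\rangle-\tfrac14\|x-y\|_M^2-\tfrac14\theta^2\|u-y\|_M^2\ge-4\varepsilon-4\theta^2R^2\|M\|.$$

Take $\theta^2=\varepsilon/(R^2\|M\|)\le1/2$, and note that $\|M\|=\max\{L,2b_1\}$. For finite rank, $N_{\rm kn}(\varepsilon)=O(\log(1/\varepsilon))$ and $L\to0$ as $\varepsilon\to0$, which gives the last claim. □

## 4 Worst-case problems

We construct two families of problems, one for each upper bound. In this section $x_0=0$, and $|\cdot|$ is the Euclidean norm of a coordinate vector.

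**Problem 1 (unknown operator).** The construction rests on the inequality $(\sum_lh_l)^2\ge\sum_lh_l^2$ for $h\ge0$: on a cone, a form of rank one can dominate the identity. We start from a bifunction that reveals one coordinate per call, as in the chain constructions of [25,26]. We then modify it so that $D$ can be positive only for increments close to that cone. The modification must not reveal the remaining coordinates.

Fix $(b_j)$, $R$ and $n\ge1$. Put

$$N=2n,\qquad\kappa=8N,\qquad\delta=4^{-N}/8,\qquad\eta=\delta/\kappa,\qquad K=(1+2\sqrt N)/\delta.$$

Take a rooted tree of depth $N$ in which every inner node has $d\ge10N/\eta$ children. Assign orthonormal vectors $e_\alpha$ to the nodes $\alpha$ other than the root. To each leaf associate the point $RN^{-1/2}\sum_\alpha e_\alpha$, where the sum runs over its path. These points have norm $R$. Let $C$ be their convex hull.

For $x\in C$, put $x(\alpha)=\sqrt N\langle x,e_\alpha\rangle/R$. This is the total weight that $x$ gives to the leaves whose paths contain $\alpha$.

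There is one bifunction for each leaf. Let $\alpha_1,\dots,\alpha_N$ be the path of the leaf and $x^*$ its point. Put $q_0=1$ and $q_l(x)=x(\alpha_l)$, and write $q=(q_1,\dots,q_N)$. Any two points of $C$ have nonnegative inner product, so $C$ has diameter at most $\sqrt2R$. Hence, for $x\in C$,

$$1\ge q_1(x)\ge\dots\ge q_N(x)\ge0,\qquad\|x-x^*\|\le\sqrt2R\,(1-q_N(x)).\tag{10}$$

Define

$$w_l(x)=(q_{l-1}(x)-\eta)_+-(q_l(x)-\eta)_+,\qquad f_0(x,y)=-\sum_{l=1}^Nw_l(x)\big(q_l(y)-q_l(x)\big).$$

Next put $\varphi=\max_{1\le l\le N}4^{-l}(1-q_l)$. Let $\mathcal P$ consist of the following convex functions on $C$, one for every node $\alpha$ other than the root and one for every $j=1,\dots,N$:

$$\Phi_\alpha(x)=\max\big\{\varphi(x)-\kappa\min\{x(\alpha),2\eta\},\ \varphi(x)/2\big\},$$

$$\Psi_j=\max\Big\{\max_{1\le l<j}4^{N-l}\kappa\,(2-q_l/\eta),\ \max_{j\le l\le N}4^{-l}\big[1-q_l+\kappa(1-q_j)\big]\Big\}.$$

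An empty maximum is omitted. The bifunction is

$$f=\frac{R^2S_N}{16N^2}\,F,\qquad F=\max\{f_0,Kf_1\},\qquad f_1(x,y)=\max_{\Phi\in\mathcal P}\big(\Phi(y)-\Phi(x)\big).\tag{11}$$

It is continuous and satisfies (A1). Call $h\in\mathbb R^N$ *almost nonnegative* if $h_l\ge-|h|/(4N)$ for all $l$.

**Lemma 4.1** *Let $x,y\in C$ and $h=q(y)-q(x)$.*

(i) *If $h$ is not almost nonnegative, then $f_1(x,y)\ge\delta|h|$.*

(ii) *$F(x,x^*)\le-\|x-x^*\|^2/(8R^2)$, and $x^*$ is the unique solution of (1).*

(iii) *If $q_m(x)\le\eta$, then $F(x,\cdot)$ depends on the leaf only through $\alpha_1,\dots,\alpha_m$.*

*Proof* (i) Choose $j$ with $-\kappa h_j>2|h|$.

Suppose first that $q_j(x)\ge2\eta$. By (10), the terms of $\Psi_j(x)$ with $l<j$ are nonpositive. So the maximum is attained at some $l\ge j$, and

$$\Psi_j(y)-\Psi_j(x)\ge4^{-l}(-h_l-\kappa h_j)\ge\delta|h|.$$

Suppose now that $q_j(x)<2\eta$. Then $q_j(y)<2\eta$ as well, and $\varphi(x)\ge4^{-N}/2=4\kappa\eta$. Thus $\Phi_{\alpha_j}(x)=\varphi(x)-\kappa q_j(x)$, and

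$$\Phi_{\alpha_j}(y)-\Phi_{\alpha_j}(x)\ge\varphi(y)-\varphi(x)-\kappa h_j\ge|h|.$$

(ii) Every $\Phi\in\mathcal P$ satisfies $\Phi(x^*)=0$ and $\Phi\ge\delta(1-q_N)$. Hence $F(x^*,\cdot)\ge0$, and $Kf_1(x,x^*)\le-(1-q_N(x))$.

The number $w_l(x)$ is the length of $[q_l(x),q_{l-1}(x)]\cap[\eta,1]$. Therefore

$$-f_0(x,x^*)=\sum_lw_l(x)(1-q_l(x))\ge\int_{\max\{q_N(x),\eta\}}^1(1-r)\,dr\ge\tfrac14(1-q_N(x))^2.$$

Now (10) gives the stated inequality, which also shows that no $x\ne x^*$ is a solution.

(iii) We have $w_l(x)=0$ for $l>m$, so the claim holds for $f_0$. For $\Phi\in\mathcal P$, let $\Phi^m\le\Phi$ be obtained by deleting all terms with $l>m$ from the maxima defining $\varphi$ and $\Psi_j$. The resulting family depends only on $\alpha_1,\dots,\alpha_m$. We claim that

$$\Phi(y)\le\max\{\Phi^m(y),\ \Phi^m(x)-\delta\},\quad\forall y\in C.\tag{12}$$

For $\Phi_\alpha$, the deleted terms contribute at most $4^{-m}/4$, whereas $\Phi_\alpha^m(x)\ge4^{-m}(1-\eta)/2\ge\frac38\,4^{-m}$.

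For $\Psi_j$ with $j>m$, we have $\Psi_j^m(x)\ge4^{N-m}\kappa$, and every deleted term is at most $4^{N-m}\kappa/2$.

For $\Psi_j$ with $j\le m$, put $r=\kappa(1-q_j(y))$. Every deleted term is at most

$$4^{-m}(1+r)/4\le4^{-m}\max\{r,1/3\}.$$

On the other hand, $\Psi_j^m(y)\ge4^{-m}r$ and $\Psi_j^m(x)\ge\frac34\,4^{-m}$. This proves (12).

Taking $y=x$ in (12) gives $\Phi(x)=\Phi^m(x)$. So $\max\{f_1(x,\cdot),-\delta\}$ is unchanged when each $\Phi$ is replaced by $\Phi^m$. Since $w_l\ge0$ and $\sum_lw_l\le1$, we have $f_0\ge-1\ge-K\delta$. Hence $F(x,\cdot)$ is unchanged too. □

**Lemma 4.2** *The bifunction (11) is of Lipschitz type $B$ for an operator $B$ with eigenvalue sequence $(b_j)$.*

*Proof* Put $\Lambda=S_N/(2N)$. Then $\sum_{j\le N}\lfloor b_j/\Lambda\rfloor\ge N$. So $\{1,\dots,N\}$ can be partitioned into possibly empty sets $I_1,\dots,I_N$ of sizes $N_j\le b_j/\Lambda$. For nonempty $I_j$, put $v_j=N_j^{-1/2}\sum_{l\in I_j}e_{\alpha_l}$. Complete these vectors to an orthonormal sequence $(v_j)$, and let $B=\sum_jb_j\,v_j\otimes v_j$.

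Consider the seminorm

$$\beta(h)=\Big(\sum_j\Big(\sum_{l\in I_j}h_l\Big)^2\Big)^{1/2}.$$

It is at most the $\ell_1$ norm $|h|_1$, and it is at least $|h|$ when $h\ge0$. If $h$ is almost nonnegative, its negative part satisfies $|h_-|_1\le|h|/4$. Thus

$$\beta(h)\ge|h_+|-|h_-|_1\ge|h|-2|h_-|_1\ge|h|/2.$$

Consequently, whenever $h=q(y)-q(x)$ is almost nonnegative,

$$\|x-y\|_B^2\ge\frac{\Lambda R^2}N\,\beta(h)^2\ge\frac{R^2S_N}{8N^2}\,|h|^2.\tag{13}$$

Now take $x,y,z\in C$, and put $h=q(y)-q(x)$ and $h'=q(z)-q(y)$. The definition of $f_1$ gives $f_1(x,z)\le f_1(x,y)+f_1(y,z)$, so

$$Kf_1(x,z)\le F(x,y)+F(y,z).\tag{14}$$

Also,

$$f_0(x,z)-f_0(x,y)-f_0(y,z)=\sum_l\big(w_l(y)-w_l(x)\big)h'_l\le2|h||h'|.\tag{15}$$

Suppose that $h$ is not almost nonnegative. We have $f_0(x,y)\le|h|$ and $|h'|\le\sqrt N$. So Lemma 4.1(i) gives

$$F(x,y)\ge(1+2\sqrt N)|h|\ge f_0(x,y)+2|h||h'|.$$

By (14) and (15), $F(x,z)\le F(x,y)+F(y,z)$. The same argument applies if $h'$ is not almost nonnegative.

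If both are almost nonnegative, (14) and (15) give $F(x,z)-F(x,y)-F(y,z)\le|h|^2+|h'|^2$. Then (11) and (13) give (3). □

**Theorem 4.1** *Let $(b_j)$, $R>0$ and $n\ge1$ be given. Every bifunction in Problem 1 is continuous and satisfies (A1)–(A3) with eigenvalue sequence $(b_j)$. It satisfies (4) at its unique solution with $\gamma=S_n/(512n^2)$. For every deterministic or randomized method that knows this family and makes at most $n$ calls, there is a member on which, with probability at least $9/10$,*

$$\|\bar y-x^*\|>\frac R2\qquad\text{and}\qquad{\rm Gap}>\frac{R^2S_n}{2048\,n^2}.$$

*Proof* The properties of the bifunctions follow from Lemmas 4.1 and 4.2, since $S_N/(128N^2)\ge S_n/(512n^2)$.

First fix a deterministic method and choose the leaf uniformly at random. We may assume that the method makes exactly $n$ calls, at $x^1,\dots,x^n$. Put $x^{n+1}=\bar y$. Let $E_m$ be the event that $q_i(x^i)\le\eta$ for all $i\le m$.

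By induction and Lemma 4.1(iii), the event $E_m$ is determined by $\alpha_1,\dots,\alpha_m$, and on $E_m$ so is the point $x^{m+1}$, for $0\le m\le n$. Given these nodes, $\alpha_{m+1}$ is uniform among $d$ children. At most $1/\eta$ of the children $\alpha$ satisfy $x^{m+1}(\alpha)>\eta$. Hence

$$\Pr(E_{n+1})\ge1-\frac{n+1}{d\eta}\ge\frac9{10}.$$

On $E_{n+1}$, (10) gives $q_l(\bar y)\le\eta$ for $l=n+1,\dots,2n$. Thus

$$\|\bar y-x^*\|^2\ge\frac{R^2}2(1-\eta)^2>\frac{R^2}4.$$

Lemma 2.1(ii) gives the bound on Gap. For a randomized method, apply this to each value of its random seed, average, and select a leaf. □

**Problem 2 (known operator).** We use the nested boxes of Nemirovsky and Yudin [25]. For smooth minimization, one passes from a maximum of affine functions to its Moreau envelope; see [27]. The next lemma adds a skew-symmetric term to the dual problem that defines the envelope. As a result, an earlier affine function hides all later ones without any margin between their values.

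**Lemma 4.3** *To every list of affine functions $a_1,\dots,a_m$ on $\mathbb R^n$, with gradients satisfying $|g_1|\ge\dots\ge|g_m|$, one can assign a map $G:\mathbb R^n\to\mathbb R^n$ with the following properties.*

(i) *$\langle G\xi-G\xi',\xi-\xi'\rangle\ge|G\xi-G\xi'|^2$ for all $\xi,\xi'$.*

(ii) *If $\max_ia_i(\xi)$ is attained at an index $i\le r$, then the lists $a_1,\dots,a_m$ and $a_1,\dots,a_r$ give the same value $G\xi$.*

(iii) *If $a_i(\xi)+5|g_i|^2\le a_m(\xi)$ for all $i<m$, then $G\xi=g_m$.*

*Proof* Define

$$\Theta_{il}=\begin{cases}2|g_l|^2,&i>l,\\ |g_l|^2,&i=l,\\ 2\langle g_i,g_l\rangle-2|g_i|^2,&i<l.\end{cases}$$

The symmetric part of $\Theta$ is the Gram matrix of the $g_i$. For $i<l$ we have $-4|g_i|^2\le\Theta_{il}\le0$.

A continuous variational inequality on a simplex has a solution, by Brouwer's theorem. So there is a probability vector $\lambda$ supported on the indices that maximize $a_i(\xi)-(\Theta\lambda)_i$. Put $G\xi=\sum_i\lambda_ig_i$. If $\lambda'$ is such a vector for $\xi'$, adding the two optimality conditions gives

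$$\Big\langle\sum_i(\lambda_i-\lambda_i')g_i,\ \xi-\xi'\Big\rangle\ge\langle\Theta(\lambda-\lambda'),\lambda-\lambda'\rangle=\Big|\sum_i(\lambda_i-\lambda'_i)g_i\Big|^2.$$

Thus $G\xi$ does not depend on the choice of $\lambda$, and (i) holds.

For (ii), take $\lambda$ for the shorter list and extend it by zeros. If $k>r$, then $a_k(\xi)\le a_i(\xi)$, and $\Theta_{kl}=2|g_l|^2\ge\Theta_{il}$ for all $l\le r$. So $\lambda$ also serves for the longer list.

In (iii), the vector $\lambda$ concentrated at $m$ works, because

$$a_i(\xi)-\Theta_{im}\le a_i(\xi)+4|g_i|^2\le a_m(\xi)-\Theta_{mm}.\qquad\square$$

Let $C$ be the ball of radius $R$. Given $B$ and $n$, put $Tx=(\sqrt{b_j}\langle x,e_j\rangle)_{j\le n}$. Problem 2 consists of the variational inequalities

$$f(x,y)=\langle G(Tx),T(y-x)\rangle,\tag{16}$$

with $G$ as in Lemma 4.3. By part (i), $f$ is monotone and $D(x,y,z)\le|T(x-y)|\,|T(z-y)|$. Hence (A1)–(A3) hold.

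**Theorem 4.2** *Suppose that a deterministic method knows $B$, makes at most $n\ge1$ calls, and achieves $\sup_{u\in C}f(u,\bar y)\le\varepsilon$ for all bifunctions (16). Then $N_{\rm kn}(\varepsilon)\le1024n$.*

*Proof* For integers $t\ge0$ and $1\le j\le n$, put

$$\omega_t=6\cdot4^t\sqrt\varepsilon,\qquad\mu_t=\omega_t/30,\qquad\rho_j=\tfrac34R\sqrt{b_j/n}.$$

For $t\ge1$, let $U_t=\{j\le n:\rho_j\ge\omega_t\}$. Let $\nu$ be the sum of the cardinalities of these sets. We claim that $\nu<n$. Suppose otherwise. By adding dummy calls, we may assume that the method makes exactly $\nu$ calls.

*Construction.* Let $\tau$ be the largest $t$ with $U_t\ne\emptyset$, and put $c^{\tau+1}=0\in\mathbb R^n$. At levels $t=\tau,\dots,1$ we choose a point $c^t$, one coordinate at a time. As soon as $c_j^t$ is chosen, we append to the list the two affine functions

$$\xi\mapsto\pm\mu_t(\xi_j-c_j^t)-\mu_t\omega_t/2.$$

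At the start of level $t$, put $c_j^t=c_j^{t+1}=0$ for all $j\notin U_t$. Each coordinate in $U_t$ then uses one call. At a call $x$, let $\xi=Tx$. Among the coordinates of $U_t$ not yet chosen, take $j$ with the largest $|\xi_j-c_j^{t+1}|$. Set $c_j^t=c_j^{t+1}\pm\omega_t$, with the sign for which

$$|\xi_j-c_j^t|=|\xi_j-c_j^{t+1}|+\omega_t.$$

Answer the call by (16), using the current list.

After level 1, let $\bar\xi=T\bar y$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma(\bar\xi_1-c_1^1)\ge0$. Obtain $c^0$ from $c^1$ by subtracting $\varsigma\omega_0$ from the first coordinate. Append the last function, $\xi\mapsto\mu_0\varsigma(\xi_1-c_1^0)$, and let $G$ belong to the full list. Note that

$$|c^{t'}-c^t|_\infty\le\omega_t/3,\qquad0\le t'<t\le\tau.\tag{17}$$

*Consistency of the answers.* Consider a call $\xi=Tx$ at level $t$, and let $r=|\xi-c^t|_\infty$. By construction, $r\ge\omega_t$, and this maximum is attained at a coordinate chosen before the answer was given. So the list at that time contained a function with value

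$$\mu_t(r-\omega_t/2)\ge\mu_tr/2$$

at $\xi$. No function of level $t$ has a larger value. By (17), every function of a later level, including the last function, has value at most

$$\frac{\mu_t}4\Big(r+\frac{\omega_t}3\Big)\le\frac{\mu_tr}3.$$

By Lemma 4.3(ii), all answers agree with the final $G$.

*The error.* At $c^0$ the last function vanishes. By (17), every function of level $t\ge1$ is at most $-\mu_t\omega_t/6=-5\mu_t^2$ there. Lemma 4.3(iii) gives $Gc^0=(\mu_0\varsigma,0,\dots,0)$.

Summing the shifts of each coordinate, and noting that $1\in U_1$, we get $|c_j^0|\le\frac43\rho_j=R\sqrt{b_j/n}$. Hence $c^0=Tu$ for some $u\in C$. Then

$$f(u,\bar y)=\mu_0\varsigma(\bar\xi_1-c_1^0)\ge\mu_0\omega_0=\tfrac65\varepsilon,$$

a contradiction. Therefore

$$\nu=\sum_{j\le n}\max\Big\{0,\Big\lfloor\log_{16}\frac{b_jR^2}{64n\varepsilon}\Big\rfloor\Big\}<n,$$

where terms with $b_j=0$ are zero. The terms are nonincreasing integers, so the $n$-th is zero. That is, $b_nR^2<1024n\varepsilon$. It follows that

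$$\sum_{j\ge1}\log_+\frac{b_jR^2}{1024n\varepsilon}\le\nu\log16\le1024n.$$

By (2), $N_{\rm kn}(\varepsilon)\le1024n$. □

We can now combine the four bounds. Let $\mathcal C_{\rm kn}(\varepsilon)$ be the least $n\ge1$ such that some deterministic method, given $B$, reaches ${\rm Gap}\le\varepsilon$ within $n$ calls on every problem satisfying (A1)–(A3). Define $\mathcal C_{\rm un}(\varepsilon)$ in the same way for methods that are given only $(b_j)$ and must succeed for every $B$ with this eigenvalue sequence.

**Theorem 4.3** *For every eigenvalue sequence as in Definition 2.1 and all $R,\varepsilon>0$,*

$$\frac{N_{\rm kn}(\varepsilon)}{1024}\le\mathcal C_{\rm kn}(\varepsilon)\le22N_{\rm kn}(\varepsilon),\qquad\frac{N_{\rm un}(\varepsilon)}{2048}\le\mathcal C_{\rm un}(\varepsilon)\le176N_{\rm un}(\varepsilon).$$

*On the subclass satisfying (4) with a given $\gamma$, and with $B$ unknown, the least $n\ge1$ for which $n$ calls can guarantee $\|\bar y-x^*\|\le R/2$ lies between $n_\gamma/512$ and $704n_\gamma$.*

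*Proof* The upper bounds are Theorems 3.1 and 3.2 and Corollary 3.1. The first lower bound follows from Theorem 4.2 and Lemma 2.1(i).

If $n$ calls suffice for unknown $B$, Theorem 4.1 gives $R^2S_n/n^2<2048\varepsilon$. Remark 2.1 then gives $N_{\rm un}(\varepsilon)\le2048n$. In the last assertion, Theorem 4.1 forces $S_n/(512n^2)<\gamma$, and the same remark gives $n_\gamma\le512n$. □

Table 1 lists the orders obtained by substituting several spectra into (2). The implied constants may depend on $a$.

**Table 1** Optimal number of calls, with $X=R^2/\varepsilon\ge2$

| Eigenvalues | $B$ known | $B$ unknown |
|---|---|---|
| $b_j=1$ | $X$ | $X$ |
| $b_j=j^{-a}$, $0<a<1$ | $X^{1/(1+a)}$ | $X^{1/(1+a)}$ |
| $b_j=1/j$ | $X^{1/2}$ | $(X\log X)^{1/2}$ |
| $b_j=j^{-a}$, $a>1$ | $X^{1/(1+a)}$ | $X^{1/2}$ |
| $b_j=2^{1-j}$ | $\log^2X$ | $X^{1/2}$ |
| $b_1=1$, $b_j=0$ for $j>1$ | $\log X$ | $X^{1/2}$ |

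**Remark 4.1** In the first two rows, Theorem 4.2 shows that Algorithm 3.2 is optimal even for monotone variational inequalities with known $B$. In the other rows, the lower bound for unknown $B$ rests on Problem 1. That family has very large dimension and very steep nonsmooth sections, and its properties are proved only on $C$. We have not proved the same lower bound for monotone or fully pseudomonotone bifunctions, or for methods that may call outside $C$ when (3) holds on all of $H$.

## 5 Conclusions

We have determined, up to absolute constants and for every spectrum, how many sections are needed to reach a given averaged gap for a Lipschitz-type equilibrium problem. With the operator known, the answer is governed by the logarithms of its eigenvalues. With the operator unknown, it is governed by their partial sums. For power-law spectra, self-adaptation costs only a constant factor when the decay is slower than $1/j$. Faster decay never improves the self-adaptive worst-case rate beyond $n^{-2}$.

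The bounds count calls and not arithmetic operations, since the algorithms store all cuts of a run and solve a convex program for each center. The main remaining question is whether monotonicity allows a method that does not know $B$ to approach $N_{\rm kn}(\varepsilon)$ for every spectrum.

## References

1. Fan, K.: A minimax inequality and applications. In: Inequalities III, pp. 103–113. Academic Press, New York (1972)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
3. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
4. Flåm, S.D., Antipin, A.S.: Equilibrium programming using proximal-like algorithms. Math. Program. **78**, 29–41 (1997)
5. Quoc, T.D., Muu, L.D., Hien, N.V.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
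6. Mastroeni, G.: On auxiliary principle for equilibrium problems. In: Equilibrium Problems and Variational Models, pp. 289–298. Kluwer, Dordrecht (2003)
7. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
8. Hieu, D.V.: Halpern subgradient extragradient method extended to equilibrium problems. RACSAM **111**, 823–840 (2017)
9. Yang, J., Liu, H.: The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space. Optim. Lett. **14**, 1803–1816 (2020)
10. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
11. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)
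12. Ene, A., Nguyen, H.L.: Adaptive and universal algorithms for variational inequalities with optimal convergence. arXiv:2010.07799 (2020)
13. Shen, L., Kılınç-Karzan, F.: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662 (2026)
14. Axelsson, O., Lindskog, G.: On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. **48**, 499–523 (1986)
15. Rodomanov, A., Nesterov, Yu.: Subgradient ellipsoid method for nonsmooth convex problems. arXiv:2106.13340 (2021)
16. Jiang, R., Mokhtari, A.: Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626 (2024)
17. Optimal oracle complexity across all dimensions with quadratic work per iteration. Preprint, arXiv:2612.37288 (2026)
18. Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
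19. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
20. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
21. Tarasov, S.P., Khachiyan, L.G., Erlikh, I.I.: The method of inscribed ellipsoids. Soviet Math. Dokl. **37**, 226–230 (1988)
22. Crammer, K., Dredze, M., Pereira, F.: Confidence-weighted linear classification for text categorization. J. Mach. Learn. Res. **13**, 1891–1926 (2012)
23. Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer, Berlin (1985)
24. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)
25. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
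26. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
27. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)
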